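# The Exact Rate of Representation Expansion in Large MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch-iFDD and other matching pursuit (MP) methods grow a linear value function approximator by adding the feature best correlated with the Bellman error. Their known rate of error reduction applies only when this correlation $\eta$ exceeds the discount factor $\gamma$. This paper removes that condition. For all $\gamma,\eta\in(0,1)$, it determines the exact worst-case geometric rate of feature expansion with LSTD weights. The rate is given by an explicit formula, is always below one, and is strictly smaller than the previous rate wherever that one applies. As a consequence, $N$ expansions of Batch-iFDD compete with any $\ell_1$-bounded combination of candidate features at the rate $N^{-\arccos(\gamma)/\pi}$. MDPs with binary states show that this exponent is optimal for Batch-iFDD.

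## 1 Introduction

Linear policy evaluation is only as accurate as its features allow, and in a large Markov decision process (MDP) good features are rarely known in advance. A common remedy alternates between fitting weights by least-squares temporal difference learning (LSTD) [Bradtke and Barto, 1996] and adding a feature that resembles the remaining Bellman error. Bellman error basis functions [Parr *et al.*, 2007], OMP-TD [Painter-Wakefield and Parr, 2012] and Batch-iFDD [Geramifard *et al.*, 2013] all work this way.

The guarantees for these methods need a very close resemblance. Let $\eta$ be the cosine of the angle between the new feature and the Bellman error. Parr *et al.* [2007] showed that the error bound improves if $\eta>\gamma$. Under the same condition, Geramifard *et al.* [2013] showed that it is multiplied by at most

$$\gamma\eta+\sqrt{1-\gamma^2}\sqrt{1-\eta^2}, \tag{1}$$

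and their main theorem identifies the candidate conjunction that minimizes this factor. For $\gamma=0.99$, the theorem applies only if one binary feature lies within about eight degrees of the Bellman error. Fard *et al.* [2012] also need an accurate approximation of the Bellman error. Farahmand and Precup [2012] obtain sparse approximation bounds for a different algorithm, based on value iteration.

Related questions arise outside reinforcement learning. For $\gamma=0$ the methods reduce to orthogonal matching pursuit, whose rates are classical [DeVore and Temlyakov, 1996; Barron *et al.*, 2008]. Those proofs use the Pythagorean identity, which is lost in non-symmetric problems such as LSTD [see Cancès *et al.*, 2012]. For adaptive finite elements, Feischl [2022] found a substitute: $N$ successive squared Galerkin increments sum to $O(N^{1-\epsilon})$ times the initial squared error. Gantumur [2026] and Feischl and Niederkofler [2026] give geometric treatments. Estimates of this type can be used to obtain some rate below one, but they do not identify the rate, and we do not use them.

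The contributions of this paper are to (1) replace Equation 1 by the exact worst-case rate, valid for every $\eta\in(0,1)$ (Theorem 3.1), (2) solve explicitly the extremal problem that governs this rate (Theorem 3.2), (3) derive a bound for Batch-iFDD that makes no assumption on correlations (Corollary 3.6), and (4) show that Batch-iFDD itself attains the resulting exponents (Theorem 4.1).

## 2 Preliminaries

This section fixes notation, recalls Batch-iFDD, and defines the rate.

### 2.1 Reinforcement Learning

A fixed policy in a finite MDP gives a transition matrix $P$ and a reward vector $R$. We assume $0<\gamma<1$ and a positive steady state distribution $\mathbf d$. Inner products and norms are weighted by $\mathbf d$, so $\|P\|\le1$ by Jensen's inequality. Put

$$A=I-\gamma P,\qquad c=1-\gamma^2,\qquad q=\frac{\pi}{\arccos\gamma},\qquad p=1-\frac2q=\frac2\pi\arcsin\gamma .$$

The value function is $V=A^{-1}R$. Squaring $\|u-Au\|\le\gamma\|u\|$ gives two equivalent forms, valid also for complex $u$:

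$$\|Au\|^2+c\|u\|^2\le2\operatorname{Re}\langle Au,u\rangle,\qquad \|cu-Au\|\le\gamma\|Au\|. \tag{2}$$

A **run** is a sequence of subspaces $U_0\subseteq\dots\subseteq U_N$, where $U_{k+1}$ is spanned by $U_k$ and one nonzero feature $\phi_{k+1}$. The **LSTD** solution $V_k$ is the unique element of $U_k$ whose Bellman error $\delta_k=R+\gamma PV_k-V_k$ is orthogonal to $U_k$. We write $e_k=V-V_k$, so that $\delta_k=Ae_k$.

For $j\le k$, orthogonality and Equation 2 give $\|\delta_k\|^2\le2\langle\delta_k,e_k\rangle=2\langle\delta_k,e_j\rangle$. Hence

$$\|\delta_k\|\le2\|e_j\|\le\frac{2}{1-\gamma}\|\delta_j\|. \tag{3}$$

### 2.2 Matching Pursuit and Batch-iFDD

The *score* of a feature $\phi$ at step $k$ is $|\langle\delta_k,\phi\rangle|/\|\phi\|$. The *correlation* $\eta_k$ is the score of $\phi_{k+1}$ divided by $\|\delta_k\|$, with $\eta_k=1$ if $\delta_k=0$. An MP algorithm adds a candidate of maximal score.

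Batch-iFDD works with states $s\in\{0,1\}^n$. A nonempty set $f\subseteq\{1,\dots,n\}$ names the conjunction $\phi_f(s)=\prod_{i\in f}s_i$. The empty set names the *null feature*, the indicator of the all-zero state. Let $B_n$ consist of the sets of size at most one, and let

$$\texttt{pair}(\chi)=\{f\cup g: f,g\in\chi,\ f\cup g\notin\chi\}.$$

Starting from $\chi_0\supseteq B_n$, the algorithm forms $\chi_{k+1}$ by adding to $\chi_k$ the feature

$$\operatorname*{argmax}_{f\in\texttt{pair}(\chi_k)}\ \frac{\big|\sum_{s:\phi_f(s)=1}\mathbf d(s)\delta_k(s)\big|}{\sqrt{\sum_{s:\phi_f(s)=1}\mathbf d(s)}}. \tag{4}$$

This is the rule in Theorem 3.1 of Geramifard *et al.* [2013], without the restriction to candidates of correlation above $\gamma$.

### 2.3 The Rate Function

For $v>0$, define two angles, both zero when $v\ge c/\gamma^2$:

$$\alpha(v)=\arccos\min\{1,\gamma\sqrt{1+v}\},\qquad \beta(v)=\arccos\min\{1,\gamma\sqrt{v/c}\}.$$

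For $\gamma<\rho<1$ and $0<\tau<(1+\rho)^2$, put

$$y=y(t)=\frac{(\rho-t)(1-\rho t)}{\tau t},\qquad \sigma=\sqrt{1+1/y},$$

$$G(\rho,\tau)=\frac1\pi\int_0^\rho\big(\sigma\alpha(y)-\beta(y)\big)\frac{dt}{t}-\int_{-1}^0(1-\sigma)\frac{dt}{|t|}. \tag{5}$$

Direct differentiation gives $\sigma\alpha'(y)=\beta'(y)$. Thus $\sigma\alpha-\beta$, viewed as a function of $\sigma$, has derivative $\alpha\ge0$. Finally, set

$$H_\gamma(\rho)=\exp\Big(-\tfrac12\max_\tau G(\rho,\tau)\Big). \tag{6}$$

Appendix A shows that the maximum is attained. Lemma 3.3 shows that $H_\gamma$ is a decreasing bijection from $(\gamma,1)$ onto $(0,1)$. The **rate function** $\rho_\gamma(\eta)$ is its inverse.

## 3 Theoretical Results

Statements about Batch-iFDD use the setting of Geramifard *et al.* [2013]. Statements about general runs need only A2.

**Assumptions:**

**A1.** The state space is $\{0,1\}^n$.

**A2.** The policy does not change.

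**A3.** The base features are the coordinates of the state.

**Theorem 3.1** *Let $\gamma,\eta\in(0,1)$ and $\rho=\rho_\gamma(\eta)$.*

*(a) Consider any run, for example a run of Batch-iFDD under A1–A3. If $J$ of the correlations $\eta_0,\dots,\eta_{N-1}$ are at least $\eta$, then*

$$\|V-V_N\|\le K\rho^{J}\,\|V-V_0\|,\qquad K=\frac{2\eta\rho}{(1-\gamma)\sqrt{(1-\eta^2)(1-\rho^2)}}.$$

*(b) The rate is exact. For every $\rho'\in(0,\rho)$ and $N\ge1$, there are a finite MDP and a run with real-valued features such that every $\eta_k\ge\eta$ and $\|V-V_N\|\ge(\rho')^N\|V-V_0\|>0$.*

*(c) If $\eta>\gamma$, then $\rho$ is strictly smaller than the factor in Equation 1.*

*(d) For all $\eta\in(0,1)$,*

$$\Big(\frac{1-\gamma}{8}\Big)^{q/2}\eta^q\ \le\ 1-\rho^2\ \le\ c^{-q/4}\,\eta^q .$$

Since $\rho_\gamma$ is decreasing, Equation 4 selects the candidate with the best guaranteed rate in all of $\texttt{pair}(\chi_k)$.

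The proof has four parts. Theorem 3.2 solves an extremal problem on the unit circle. Lemma 3.3 deduces the properties of $H_\gamma$, including (d). Theorem 3.4 turns any run into a competitor in the extremal problem, which gives (a). Theorem 3.5 turns the optimizer back into a run, which gives (b) and (c).

Write $\int_{\mathbb T}$ for the mean over the unit circle. Let $r(z)=(1-\rho z)(1-\rho/z)$, which equals $|1-\rho z|^2$ on $\mathbb T$. Note that $\int_{\mathbb T}\log r=0$ and that $(1-\rho^2)/r$ is the Poisson kernel at $\rho$.

**Definition** A pair $(W,F)$ is *admissible* if $W\ge0$ is continuous on $\mathbb T$, $F$ is holomorphic near the closed unit disc, and $|F-rW|\le\gamma|F|$ on $\mathbb T$. As in Equation 2, the last condition is equivalent to $|cF-rW|\le\gamma rW$.

**Theorem 3.2** *For $\gamma<\rho<1$, there is an admissible pair $(W_*,F_*)$ with the following properties.*

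*(i) $W_*$ is positive and real-analytic, with $W_*(\bar z)=W_*(z)$. The function $F_*$ has real Taylor coefficients and no zeros in the closed disc, and $|F_*-rW_*|=\gamma|F_*|$ on $\mathbb T$.*

*(ii) Every admissible pair $(W,F)$ satisfies $\int_{\mathbb T}W/W_*\le\int_{\mathbb T}W$.*

*(iii) $\int_{\mathbb T}W_*=1$ and $\exp\int_{\mathbb T}\log W_*=H_\gamma(\rho)^2$.*

**Proof** In Appendix A.

Applying Jensen's inequality to (ii) gives

$$H_\gamma(\rho)^2=\max\Big\{\frac{\exp\int_{\mathbb T}\log W}{\int_{\mathbb T}W}:\ (W,F)\text{ admissible},\ W\not\equiv0\Big\}. \tag{7}$$

By (i) and (iii), we can write $W_*=|g|^2$, where $g$ is holomorphic and zero-free near the closed disc, has real coefficients, and satisfies $g(0)=H_\gamma(\rho)$.

**Insight:** By Szegő's formula [Grenander and Szegő, 1958], the ratio in Equation 7 is the relative prediction error of a stationary sequence with spectrum $W$. A new feature is correlated with $\delta_k$ but orthogonal to every later Bellman error. So $\delta_k$ cannot be predicted well from its successors, and Equation 7 measures how unpredictable a sequence decaying like $\rho^k$ can be.

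**Lemma 3.3** *$H_\gamma$ is a continuous, strictly decreasing bijection from $(\gamma,1)$ onto $(0,1)$, and*

$$\sqrt c\,(1-\rho^2)^{2/q}\le H_\gamma(\rho)^2\le\frac{8}{1-\gamma}(1-\rho^2)^{2/q}. \tag{8}$$

**Proof** Admissibility depends only on $rW$ and $F$, and $\log r$ varies continuously with $\rho$ in the uniform norm. So Equation 7 gives continuity, as well as $H_\gamma\le1$.

For $0<u<1$, the number $y(\rho u)=(1-u)(1-\rho^2u)/(\tau u)$ decreases with $\rho$, while $|y(-u)|$ strictly increases. Substituting $t=\rho u$ and $t=-u$ in the two integrals of Equation 5 shows that $G$ strictly increases with $\rho$. The range of $\tau$ also grows, so $H_\gamma$ strictly decreases.

The pair $F=1-\gamma z$, $W=|F|^2/r$ is admissible. It gives $H_\gamma^2\ge(1-\rho^2)/(1-2\gamma\rho+\gamma^2)$, which tends to $1$ as $\rho\downarrow\gamma$.

The function $F=(1-\rho z)^p$ has $|\arg F|\le\arcsin\gamma$, so it is admissible with $W=\operatorname{Re}F/r$. Here $\int_{\mathbb T}W=(1-\rho^2)^{p-1}$ and $W\ge\sqrt c\,|F|/r$. This gives the lower bound in Equation 8.

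Admissibility forces $|\arg F_*|\le\arcsin\gamma$ on the circle, and hence in the disc. Harnack's inequality for $\operatorname{Re}F_*^{1/p}$ gives $F_*(0)\le\big(\frac{1+\rho}{1-\rho}\big)^pF_*(\rho)$. Since $(1-\gamma)|F_*|\le rW_*\le(1+\gamma)|F_*|$, we have

$$H_\gamma^2\le(1+\gamma)F_*(0),\qquad 1=\int_{\mathbb T}W_*\ge\frac{(1-\gamma)F_*(\rho)}{1-\rho^2}.$$

These three inequalities give the upper bound. In particular, $H_\gamma\to0$ as $\rho\uparrow1$. ∎

Rearranging Equation 8 proves Theorem 3.1(d). The next step uses exponentially weighted transforms, as in frequency-domain analyses of optimization algorithms [Lessard *et al.*, 2016].

**Theorem 3.4** *Let $U_0\subseteq\dots\subseteq U_N$ be any nested subspaces, and let $b_k$ be the norm of the orthogonal projection of $\delta_k$ onto $U_{k+1}$. For every $\rho\in(\gamma,1)$,*

$$\sum_{k=0}^{N-1}\frac{b_k^2}{\rho^{2k}}+\frac{\|\delta_N\|^2}{\rho^{2N}}\le H_\gamma(\rho)^2\Big(\frac{\rho^2\|\delta_0\|^2}{1-\rho^2}+\sum_{k=0}^N\frac{\|\delta_k\|^2}{\rho^{2k}}\Big). \tag{9}$$

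**Proof** Set $e_k=e_0$ for $k<0$ and $e_k=0$ for $k>N$, keeping $\delta_k=Ae_k$. Let $w_k=e_k-e_{k+1}$. For $0\le k<j\le N$ we have $w_k\in U_{k+1}\subseteq U_j$, so

$$\langle w_k,Aw_j\rangle=\langle w_k,\delta_j-\delta_{j+1}\rangle=0 .$$

For $z\in\mathbb T$, define

$$w(z)=\sum_{k=0}^N\rho^{-k}z^kw_k,\qquad \delta(z)=\sum_{k\le N}\rho^{-k}z^k\delta_k .$$

Then $Aw(z)=(1-\rho/z)\delta(z)$. Put $W=\|\delta(z)\|^2$ and $F=\langle w(z),Aw(z)\rangle$, with the inner product linear in its first argument. The orthogonality above makes $F$ a polynomial in $z$. Also $rW=\|Aw\|^2$, so Equation 2 gives

$$|cF-rW|=|\langle cw-Aw,Aw\rangle|\le\gamma rW.$$

Thus $(W,F)$ is admissible, and Theorem 3.2(ii) yields

$$\int_{\mathbb T}\Big\|\frac{g(0)}{g(1/z)}\,\delta(z)\Big\|^2\le H_\gamma(\rho)^2\int_{\mathbb T}\|\delta(z)\|^2 .$$

By Parseval's identity, the right side is the right side of Equation 9. On the left, the coefficient of $z^k$ is $\rho^{-k}\delta_k$ plus a combination of $\delta_{k+1},\dots,\delta_N$. For $0\le k<N$, these later vectors are orthogonal to $U_{k+1}$, so the coefficient has norm at least $\rho^{-k}b_k$. For $k=N$ it equals $\rho^{-N}\delta_N$. Parseval's identity completes the proof. ∎

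**Proof of Theorem 3.1(a)** Keep the $J$ subspaces $U_k$ with $\eta_k\ge\eta$, followed by $U_N$. Let $i$ be the first retained index. In this shorter chain, each projection norm is at least $\eta$ times the norm of the corresponding Bellman error. Since $H_\gamma(\rho)=\eta$, Equation 9 reduces to

$$(1-\eta^2)\rho^{-2J}\|\delta_N\|^2\le\frac{\eta^2\rho^2}{1-\rho^2}\|\delta_i\|^2 .$$

Now use $\|\delta_i\|\le2\|e_0\|$ and $\|e_N\|\le\|\delta_N\|/(1-\gamma)$. ∎

Runs make sense in any real Hilbert space with an operator satisfying $\|I-A\|\le\gamma$. We first construct the worst run there.

**Theorem 3.5** *Let $\gamma<\rho<1$ and $N\ge1$. There is a Hilbert space run, with $U_0$ finite-dimensional, in which $\|e_k\|=\rho^k\|e_0\|>0$ and $\eta_k=H_\gamma(\rho)$ at every step.*

**Proof** Take the functions in $L^2(\mathbb T)$ with real Fourier coefficients. Let $A$ be multiplication by $\hat a=rW_*/\overline{F_*}$, so that $|1-\hat a|=\gamma$. Put

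$$E=\frac{F_*}{(1-\rho z)g},\qquad V=\frac{\overline E}{1-\rho z}.$$

Then $E$ is holomorphic and $AV=g$. Let $U_0$ be spanned by the negative-frequency parts of $z^j\overline E$ for $0\le j<N$, and let $\phi_{k+1}=z^k$.

The vector $V-\rho^kz^kV=\sum_{j<k}\rho^jz^j\overline E$ lies in $U_k$, and $A(\rho^kz^kV)=\rho^kz^kg$ is orthogonal to $U_k$. Therefore $e_k=\rho^kz^kV$ and $\eta_k=g(0)/\|g\|=H_\gamma(\rho)$. ∎

**Proof of Theorem 3.1(b)** Apply Theorem 3.5 with a rate in $(\max\{\rho',\gamma\},\rho)$. Both required inequalities are then strict. Lemma B.1 transfers them to a finite MDP. ∎

**Proof of Theorem 3.1(c)** In the run of Theorem 3.5, the nonnegative-frequency part of $V$ is $V_+=E(\rho)/(1-\rho z)$, where $E(\rho)>0$. Since $g$ has only nonnegative frequencies and $\|V-g\|=\gamma\|V\|$,

$$\arcsin\rho=\angle(1,V_+)\le\angle(1,g)+\angle(g,V_+)\le\angle(1,g)+\angle(g,V)\le\arccos\eta+\arcsin\gamma .$$

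Suppose equality holds throughout. The second inequality then forces $V=V_+$, so $E$ is constant. The first forces $g\in\operatorname{span}\{1,V_+\}$. Thus $\hat a=g/V$ is affine in $z$, and $|1-\hat a|=\gamma$ leaves only $\hat a=1\pm\gamma$ and $\hat a=1\pm\gamma z$.

The third inequality forces $g\perp V-g$, that is, $\int_{\mathbb T}\hat a(1-\overline{\hat a})/r=0$. This fails for constant $\hat a$. For $\hat a=1\pm\gamma z$, the integral is $-\gamma(\gamma\pm\rho)/(1-\rho^2)\ne0$.

Hence $\arcsin\rho<\arccos\eta+\arcsin\gamma$. If $\eta>\gamma$, the right side is below $\pi/2$, and its sine is Equation 1. ∎

We next remove all assumptions on correlations. For $h$ in the span of the features in $\chi_m\cup\texttt{pair}(\chi_m)$, define

$$\Lambda_m(h)=\min\Big\{\sum_{f\in\texttt{pair}(\chi_m)}|\theta_f|\,\|\phi_f\|:\ h-\sum_{f\in\texttt{pair}(\chi_m)}\theta_f\phi_f\in U_m\Big\}.$$

The passage from scores to an $\ell_1$ bound follows DeVore and Temlyakov [1996] and Barron *et al.* [2008].

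**Corollary 3.6** *Given A1–A3, for all $m<N$ and all such $h$, Batch-iFDD satisfies*

$$\|V-V_N\|\le C_\gamma\Big(\|V-h\|+\Lambda_m(h)\,(N-m)^{-\arccos(\gamma)/\pi}\Big),$$

*where $C_\gamma$ depends only on $\gamma$.*

**Proof** Reindex so that $m=0$. Put $\epsilon=\|V-h\|$, $\Lambda=\Lambda_0(h)$ and $L=2/(1-\gamma)$. The constants $C_1,C_2$ below depend only on $\gamma$. If $\|\delta_k\|\le4\epsilon$ for some $k\le N$, Equation 3 gives the result, so assume otherwise.

Each member of $\texttt{pair}(\chi_0)$ has either been selected before step $k$ or is still a candidate. Hence $|\langle\delta_k,h\rangle|\le\Lambda b_k$. From $\|\delta_k\|^2\le2\langle\delta_k,V\rangle\le2\epsilon\|\delta_k\|+2\Lambda b_k$ we obtain

$$\|\delta_k\|^2\le4\Lambda b_k\qquad(k<N).$$

In particular, $0<\|\delta_0\|\le4\Lambda$.

For $1\le i\le N/2$, apply Equation 9 to $U_i,\dots,U_{2i}$ with $1-\rho^2=c/(2i)$. The weights $\rho^{-2k}$ lie in $[1,2]$, so Equations 3 and 8 give $\min_{i\le k<2i}b_k\le C_1i^{-1/q}\|\delta_i\|$. Consequently,

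$$\|\delta_{2i}\|^2\le C_2\Lambda\, i^{-1/q}\|\delta_i\|.$$

The numbers $x_j=2^{j/q}\|\delta_{2^j}\|/\Lambda$ therefore satisfy $x_0\le4L$ and $x_{j+1}^2\le2C_2x_j$. So $x_j\le\max\{4L,2C_2\}$. Apply Equation 3 from the largest $2^j\le N$. ∎

The same proof covers OMP-TD, with its fixed pool in place of $\texttt{pair}(\chi_m)$.

**Insight:** With LSTD weights there is no threshold at $\eta=\gamma$. The discount factor instead sets the price of weak features. In the long run, halving the error takes on the order of $\eta^{-q}$ expansions in the worst case, compared with $\eta^{-2}$ in regression.

## 4 Worst-Case Results for Batch-iFDD

Theorem 3.1(b) uses real-valued features in a prescribed order. The next result shows that neither conjunctions nor greedy selection improves the exponent $q$.

**Theorem 4.1** *Let $\gamma\in(0,1)$ and $N\ge1$. Each of the following holds for some MDP satisfying A1–A3, with all transition probabilities positive, on which Batch-iFDD starts from $B_n$ and meets no ties in its first $N$ selections.*

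*(a) For a prescribed $\eta\in(0,c/6)$, every $\eta_k\ge\eta$ for $k<N$, and*

$$\|V-V_N\|\ge\tfrac12\big(1-(6\eta/c)^q\big)^N\|V-V_0\|>0 .$$

*(b) $V$ is a combination of base features and their pairwise conjunctions, and*

$$\|V-V_N\|\ge\tfrac1{15}\,\Lambda_0(V)\,N^{-\arccos(\gamma)/\pi}>0 .$$

**Proof** In Appendix B.

## 5 Conclusions

We determined the exact worst-case rate of feature expansion with LSTD as a function of the discount factor and the correlation. It improves the factor of Geramifard *et al.* [2013] for $\gamma<\eta<1$ and covers the range $0<\eta\le\gamma$, where their theorem gives nothing. It also yields the exact exponent $\arccos(\gamma)/\pi$ for Batch-iFDD on $\ell_1$-bounded targets, with constants independent of the number of states.

The prefactor $K$ has not been optimized, so Equation 1 may give the smaller bound for short runs. For conjunctions, we determined the order of the gap $1-\rho$ as $\eta\to0$, but not its exact value. Corollary 3.6 competes only with features that have become candidates. All results use exact expectations, and sampling error remains to be analyzed.

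## A Proof of Theorem 3.2

The hyperbolic form of the solution is modeled on commutative Wiener–Hopf factorization [Daniele, 1978]. All needed properties are verified directly.

Put $b(z)=zy(z)=(\rho-z)(1-\rho z)/\tau$ and $D^2=b(b+z)$, so that $\sigma^2=D^2/b^2$. For real $t<\rho$, both $b(t)$ and $b(t)+t$ are positive. For $t<0$ this uses $y(t)\le-(1+\rho)^2/\tau<-1$. We take $D(t)>0$ on this half-line. Then $\sigma=D/b$ there, and $D(1/t)=D(t)/t^2$ for $t<0$. Define

$$f(t)=\alpha(y(t))/\pi\quad(0<t<\rho),\qquad f(t)=-1\quad(-1<t<0).$$

**Step 1: Two integrals.** For $x\ge0$, let $\mu=\sqrt{\gamma^2+cx}$. Differentiation gives

$$\frac{\partial}{\partial\gamma}\int_0^\infty\frac{\alpha(v)\,dv}{(1+xv)\sqrt{v(v+1)}}=-\int_0^{c/\gamma^2}\frac{dv}{(1+xv)\sqrt{v(c-\gamma^2v)}}=-\frac\pi\mu. \tag{10}$$

Taking $x=0$ and integrating from $\gamma=1$ gives

$$\int_0^\infty\frac{\alpha(v)\,dv}{\sqrt{v(v+1)}}=\pi\log\frac1\gamma .$$

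Next, define for $x\in\mathbb C\setminus(-\infty,0]$

$$\lambda(x)=\int_0^\infty\frac{(1-\alpha(v)/\pi)\,dv}{(1+xv)\sqrt{v(v+1)}}.$$

We will take $x=-1/y$, so write $\sigma^2=1-x$. For $0<x<1$ and $\gamma=0$, the substitution $v=u^2/(1-u^2)$ gives $\lambda=\operatorname{artanh}(\sigma)/\sigma$. Integrating Equation 10 from $\gamma=0$ then gives

$$e^{\sigma\lambda}=\frac{(1+\sigma)(\mu+\gamma\sigma)}x,\qquad \cosh\sigma\lambda=\frac{\mu+\gamma\sigma^2}x,\qquad \frac{\sinh\sigma\lambda}\sigma=\frac{\mu+\gamma}x. \tag{11}$$

By analytic continuation, the first identity holds for all small $x\notin(-\infty,0]$. The other two are even in $\sigma$ and hold for all $x>0$.

**Step 2: The choice of $\tau$.** Since $\partial_\tau\sigma=t/(2\tau D)$,

$$\partial_\tau G=\frac1{2\tau}\int_{-1}^\rho\frac{f\,dt}{D}.$$

As $\tau\uparrow(1+\rho)^2$, the polynomial $D^2$ acquires a double zero at $-1$, so $\partial_\tau G\to-\infty$. As $\tau\downarrow0$,

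$$\int_{-1}^0\frac{dt}{\tau D}\to\int_{-1}^0\frac{dt}{(\rho-t)(1-\rho t)}=\frac{\log(1/\rho)}{1-\rho^2}.$$

On the positive side, substitute $v=y(t)$. Then $t\to\rho$ uniformly on the support of $\alpha$, and

$$\int_0^\rho\frac{f\,dt}{\tau D}=\frac1\pi\int_0^\infty\frac{\alpha(v)\,dv}{\rho(1/t-t)\sqrt{v(v+1)}}\to\frac{\log(1/\gamma)}{1-\rho^2}.$$

Since $\rho>\gamma$, the derivative $\partial_\tau G$ is positive near $0$. So $G$ has an interior maximizer $\tau$, which we now fix. It satisfies

$$\int_{-1}^\rho\frac{f\,dt}D=0. \tag{12}$$

**Step 3: A meromorphic function.** On the disc $|z|<1/\rho$ with $(-1/\rho,\rho]$ removed, define

$$\Theta(z)=\int_{-1}^\rho\Big(\frac{\operatorname{sgn}t}{t-z}+\frac{(2f(t)-\operatorname{sgn}t)\,t}{1-tz}\Big)\frac{dt}{D(t)},$$

$$P_1=\cosh\frac{D\Theta}2,\qquad P_2=\frac bD\sinh\frac{D\Theta}2,\qquad M=\frac{P_1}{P_2},\qquad S=M^2-\sigma^2=\frac1{P_2^2}.$$

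Both $P_1$ and $P_2$ are even in $D$, hence holomorphic. In particular, $S$ has no zeros off the slit.

To continue across the slit, substitute $t\mapsto1/t$ in the second term of $\Theta$ for $t<0$. This shows that

$$\Theta(z)-\int_{-\infty}^\rho\frac{\operatorname{sgn}t\;dt}{(t-z)D(t)}$$

is holomorphic on $|z|<1/\rho$. There are two cases.

* Near a slit point $t_0<\rho$, the function $D\Theta$ differs by a holomorphic function from $\int_{t_1}^{t_2}\operatorname{sgn}t\,dt/(t-z)$, where $(t_1,t_2)$ is a small interval around $t_0$. Hence $Q=e^{D\Theta}$ extends holomorphically without zeros if $t_0\ne0$, and has a double pole at $0$. We have $M=\sigma(Q+1)/(Q-1)$ and $S=4\sigma^2Q/(Q-1)^2$. The pole of $Q$ also shows that $P_2\not\equiv0$.
* Near $\rho$, the integral $\int_{t_1}^\rho dt/((t-z)\sqrt{\rho-t})$ equals $-\pi/\sqrt{z-\rho}$ plus a holomorphic function. Hence $D\Theta=\pm i\pi+D\Theta_1$ with $\Theta_1$ holomorphic. It follows that $M=(b+z)\tanh(D\Theta_1/2)/D$ is holomorphic at $\rho$.

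Thus $M$ is meromorphic on $|z|<1/\rho$, with $M(\bar z)=\overline{M(z)}$ and $M(0)=1$. The only zero of $S$ is a double zero at $0$. Its poles are a simple pole at $\rho$, coming from $\sigma^2$, and the poles of $M$ with doubled orders.

**Step 4: Boundary values.** For $v=y(t)$ with $0<t<\rho$,

$$\frac{|dv|}{v-y(z)}=\frac{1-t^2}{(1-tz)(1-t/z)}\,\frac{dt}t,\qquad D(t)=t\sqrt{v(v+1)}. \tag{13}$$

Split $\operatorname{sgn}t=(\operatorname{sgn}t-f)+f$ in the definition of $\Theta$, and use Equation 13 on the first part. With $x=-1/y(z)=\tau/r(z)$, this gives

$$b\,\Theta=\lambda(x)+b\,\Psi,\qquad \Psi(z)=\int_{-1}^\rho\Big(\frac1{t-z}+\frac t{1-tz}\Big)\frac{f\,dt}{D}. \tag{14}$$

Let $|z|=1$ and $z\ne-1$. Then $x>0$, and $z$ times the bracket in $\Psi$ has real part $-1$. By Equation 12, $b\Psi=yz\Psi$ is purely imaginary, so $\operatorname{Re}(b\Theta)=\lambda(x)$. Since $\sigma^2$ is real, the addition formulas give

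$$2\operatorname{Re}(P_1\overline{P_2})=\frac{\sinh\sigma\lambda}{\sigma},\qquad |P_1|^2+\sigma^2|P_2|^2=\cosh\sigma\lambda .$$

The first quantity is positive by Equation 11, so $P_2\ne0$. Put $W_*=\operatorname{Re}M$ and $m=M-1$. Divide both identities by $|P_2|^2$ and use Equation 11. The first identity, and the difference of the two, become

$$W_*=\frac{\mu+\gamma}{2x}|S|>0,\qquad x-|m|^2=\gamma|S|. \tag{15}$$

The second equation bounds $m$, so $M$ has no pole at $-1$, and both equations hold there by continuity. Since $S=m^2+2m+x$, we also have $S-2mW_*=x-|m|^2$. Therefore

$$2mW_*=S-\gamma|S|\quad\text{on }\mathbb T. \tag{16}$$

**Step 5: Admissibility and optimality.** By Equation 16, $m/S$ has positive real part on $\mathbb T$. So $m$ and $S$ have the same winding number. If $m$ has $n_0$ zeros and $n_\infty$ poles in the disc, Step 3 gives

$$n_0-n_\infty=2-1-2n_\infty,\qquad\text{that is,}\qquad n_0+n_\infty=1.$$

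As $m(0)=0$, the function $m$ has no poles, and its only zero is a simple one at $0$. In particular, $\int_{\mathbb T}W_*=M(0)=1$.

It follows that $F_*=rS/(2m)$ is holomorphic and zero-free on the closed disc. Equation 16 gives $F_*-rW_*=\gamma r|S|/(2m)$, which proves (i).

Let $\ell=m/(cF_*)$, which is holomorphic and vanishes at $0$. With $\omega=S/|S|$ on $\mathbb T$, Equation 16 gives

$$r\ell=\frac{|S|}{2cW_*^2}\,\frac{(\omega-\gamma)^2}{\omega}.$$

Since $\operatorname{Re}\frac{(\omega-\gamma)^2}{\omega}+\gamma|\omega-\gamma|^2=c(\operatorname{Re}\omega-\gamma)$, we obtain

$$r(\operatorname{Re}\ell+\gamma|\ell|)=\frac{\operatorname{Re}m}{W_*}=1-\frac1{W_*}.$$

For any admissible $(W,F)$, it follows that

$$\operatorname{Re}(c\ell F)\le rW(\operatorname{Re}\ell+\gamma|\ell|)=W-\frac W{W_*}.$$

The left side has mean zero, which proves (ii).

**Step 6: The value.** By Equation 15,

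$$\log W_*=\log\frac{\mu+\gamma}{2\gamma}+\log\frac{\gamma|S|}{x}.$$

For the first term, use the classical integral $\int_0^{\pi/2}\log(1+w\cos^2u)\,du=\pi\log\frac{1+\sqrt{1+w}}2$ with $w=cx/\gamma^2$. Fubini's theorem turns it into

$$\log\frac{\mu+\gamma}{2\gamma}=\frac1\pi\int_0^\infty\frac{\beta(v)\,dv}{v-y(z)}.$$

The Poisson kernel in Equation 13 has mean one. So this term has mean $\frac1\pi\int_0^\rho\beta(y)\,dt/t$.

For the second term, note that $\gamma S/(xz)$ is holomorphic and zero-free on the closed disc. The mean of its log modulus is therefore the value at $0$. Let $z\to0$ along the imaginary axis. By Step 3 and Equations 11 and 14,

$$S\sim4e^{-\sigma\lambda-D\Psi}\sim\frac x\gamma\, e^{-D\Psi}.$$

So the second term has mean $-\lim\operatorname{Re}(D\Psi+\log z)$. Subtracting $\int_{-1}^0dt/(z-t)=\log\frac{1+z}z$ from $D\Psi$ leaves an integral to which dominated convergence applies, and

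$$\lim_{z\to0}(D\Psi+\log z)=\int_{-1}^\rho\Big(\frac{D(0)(t+1/t)}{D(t)}f(t)+\frac{\mathbf 1_{t<0}}t\Big)dt .$$

Here $D(0)(t+1/t)=y(t)+(1+\rho^2)/\tau$. By Equation 12, we may replace this by $y(t)+1$. Since $(y+1)/D=\sigma/t$, the limit equals

$$\frac1\pi\int_0^\rho\sigma\alpha(y)\frac{dt}t-\int_{-1}^0(1-\sigma)\frac{dt}{|t|}.$$

Combining the two terms gives $\int_{\mathbb T}\log W_*=-G(\rho,\tau)$, which proves (iii). ∎

## B Construction of the MDPs

Let $\mathcal H$ be a separable real Hilbert space, and let $A=I-\gamma P$ with $\|P\|\le1$. Let $X$ and $X''$ be independent isonormal processes on $\mathcal H$, meaning centered Gaussian processes with $\mathbb E[X(u)X(v)]=\langle u,v\rangle$. Then

$$X'(u)=X(Pu)+X''\big((I-P^*P)^{1/2}u\big)$$

is also isonormal.

If $Y$ is a function of $X$ and independent noise, let $Y'$ be the same function of $X'$ and fresh noise. Define $a(Y,Z)=\mathbb E[(Y-\gamma Y')Z]$. This form is continuous on $L^2$ and satisfies

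$$a(Y,Y)\ge(1-\gamma)\mathbb EY^2,\qquad a(X(u),Z)=\mathbb E[X(Au)Z].$$

Suppose such a function $s$ takes finitely many values. The law of $(s,s')$ has equal marginals, so it defines a stationary Markov chain. The LSTD equations of this chain are $a(V-V_k,\phi)=0$ for $\phi\in U_k$. Any function of $s$ is the value function for a suitable reward.

We use the following continuity fact. If a target and a fixed number of features converge in $L^2$, and the limiting features are linearly independent, then the LSTD weights converge. This holds because the limiting linear system is invertible.

**Lemma B.1** *Given a run in $\mathcal H$ with $U_0$ finite-dimensional and all $e_k\neq0$, there are runs in finite MDPs whose error norms converge to $\|e_k\|$ and whose correlations have lower limits at least $\eta_k$.*

**Proof** Apply $X$ to $V$, to a basis of $U_0$, and to the added features. Let $s$ be the cell containing the resulting vector in a finite partition. Replace each of these variables by its conditional expectation given $s$. Along refining partitions that generate the Borel sets, these converge in $L^2$, and hence so do the errors and scores.

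If $\hat e_k$ is the error in the finite chain, its Bellman error is $\mathbb E[\hat e_k-\gamma\hat e_k'\mid s]$. The norm of this is at most that of $\mathbb E[\hat e_k-\gamma\hat e_k'\mid X]$, which tends to $\|Ae_k\|$. ∎

**Proof of Theorem 4.1**

**Step 1: A slow greedy run.** Fix $\rho\in(0,1)$, and let $F_0=(1-z)^p$. Consider the functions on $\mathbb T$ with $u(\bar z)=\overline{u(z)}$, under the norm $\|u\|^2=\int_{\mathbb T}|u|^2\operatorname{Re}F_0$. Let $A$ be multiplication by $cF_0/\operatorname{Re}F_0$. Since $|\arg F_0|\le\arcsin\gamma$, we have $\|I-A\|^2\le\gamma^4+c\gamma^2=\gamma^2$. Adjoin an orthogonal unit vector $\xi$ with $A\xi=\xi$.

Take $V=1/(1-\rho z)$. The Poisson formula gives

$$\|V\|^2=\frac{(1-\rho)^{-2/q}}{1+\rho}\ge\frac12 .$$

Define linearly independent unit vectors

$$g_j=z^{j-1}\quad(1\le j\le N),\qquad g_{N+1},\,g_{N+2}=\frac V{2\|V\|^2}\pm\sqrt{1-\frac1{4\|V\|^2}}\;\xi .$$

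Then $V=\|V\|^2(g_{N+1}+g_{N+2})$. Put $e_k=\rho^kz^kV$, so that $V-e_k\in\operatorname{span}\{g_1,\dots,g_k\}$.

For $j\le N$, the number $\langle Ae_k,g_j\rangle$ is $c\rho^k$ times the coefficient of $z^{j-k-1}$ in $F_0/(1-\rho z)$. The nonconstant coefficients of $F_0$ are negative and sum to $-1$. Hence, for $k<N$,

$$\langle Ae_k,g_j\rangle=0\ \ (j\le k),\qquad \langle Ae_k,g_{k+1}\rangle=c\rho^k,\qquad |\langle Ae_k,g_j\rangle|<c\rho^k\ \ (j>k+1). \tag{17}$$

The last inequality also covers $j>N$, where the value is $c\rho^{2k}/2$. The first relation also holds for $k=N$.

**Step 2: The bits.** Let $\kappa=\sqrt{2/\pi}$, $\varsigma_j=\operatorname{sgn}X(g_j)$ and $\nu_j=\varsigma_j-\kappa X(g_j)$. Gaussian regression gives $\mathbb E[X(u)\varsigma_j]=\kappa\langle u,g_j\rangle$. So $\nu_j$ is orthogonal to every $X(u)$.

For a large integer $L$, the state consists of a bit $\mathsf o=1$ and the following bits for each $j\le N+2$:

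* an independent fair bit $\mathsf x_j$;
* the bit $\mathsf y_j$ determined by $(2\mathsf x_j-1)(2\mathsf y_j-1)=\varsigma_j$;
* bits $\mathsf z_{jl}=\mathbf 1\{\upsilon_{jl}\le\tanh(L^{-1/4}\nu_j)\}$ for $l\le L$, where the $\upsilon_{jl}$ are independent and uniform on $[-1,1]$.

Every state with $\mathsf o=1$ has positive probability. The null feature vanishes on these states, and we omit it until Step 5. Set

$$\hat\nu_j=L^{-3/4}\sum_l(2\mathsf z_{jl}-\mathsf o),\qquad \hat X_j=\frac{4\mathsf x_j\mathsf y_j-2\mathsf x_j-2\mathsf y_j+\mathsf o-\hat\nu_j}{\kappa}.$$

Given $X$, the variable $\hat\nu_j$ has mean $L^{1/4}\tanh(L^{-1/4}\nu_j)$ and variance at most $L^{-1/2}$. Thus $\hat\nu_j\to\nu_j$ and $\hat X_j\to X(g_j)$ in $L^2$ as $L\to\infty$.

Choose the value function $\hat V=\|V\|^2(\hat X_{N+1}+\hat X_{N+2})$. It converges to $X(V)$. Since $\|\mathsf x_j\mathsf y_j\|=1/2$, it satisfies $\Lambda_0(\hat V)\le4\|V\|^2/\kappa$.

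**Step 3: The LSTD solutions.** Suppose the features are the bits together with $\mathsf x_i\mathsf y_i$ for $i\le k$. The problem is invariant under permutations of $\mathsf z_{j1},\dots,\mathsf z_{jL}$. By uniqueness, these bits receive equal weights. The solution is therefore the LSTD solution for the shorter list

$$1,\quad \mathsf x_j,\ \mathsf y_j,\ \hat\nu_j\ \ (j\le N+2),\qquad \hat X_i\ \ (i\le k).$$

The limiting list is linearly independent, because the $X(g_j)$ have a positive joint density and are independent of the $\mathsf x_j$.

Each of $\mathsf x_j$ and $\mathsf y_j$ is separately independent of $X$. Together with Step 2 and Equation 17, this shows that $X(Ae_k)$ is orthogonal to the limiting list. So the LSTD error $\hat e_k$ converges to $X(e_k)$.

**Step 4: The scores.** At step $k<N$ there are four kinds of candidates.

* A conjunction of $\mathsf o$ with an existing feature equals that feature, so its score is zero.
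* Consider $\mathsf z_{jl}\phi$, where $\phi$ is another existing feature. Uniformly in $l$, the bit $\mathsf z_{jl}$ is within $o(1)$ in $L^2$ of $\mathbf 1\{\upsilon_{jl}\le0\}$, which is a fair bit independent of $(X,\phi)$. Hence $a(\hat e_k,\mathsf z_{jl}\phi)=\frac12a(\hat e_k,\phi)+o(1)=o(1)$, while $\|\mathsf z_{jl}\phi\|^2\ge\frac18-o(1)$. These scores tend to zero uniformly.
* Consider a product of two existing features of type $\mathsf x$, $\mathsf y$ or $\mathsf{xy}$ with different indices. Its conditional mean given $X$ is a combination of $1$, $\varsigma_i$ and $\varsigma_i\varsigma_j$ with $i,j\le k$. These are orthogonal to $X(Ae_k)$, by Equation 17 and because $\varsigma_i\varsigma_j$ is even in $X$. The norm of the product is positive and independent of $L$, so its score tends to zero.
* The candidate $\mathsf x_j\mathsf y_j$ with $j>k$ has conditional mean $(1+\varsigma_j)/4$. Its score tends to $\frac\kappa2|\langle Ae_k,g_j\rangle|$.

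By Equation 17 and induction, for large $L$ the unique choice at each step $k<N$ is $\mathsf x_{k+1}\mathsf y_{k+1}$.

The correlation $\eta_k$ is at least the winning score divided by $2\|\hat e_k\|$. This ratio tends to

$$\frac{\kappa c}{4\|V\|}>\frac c6(1-\rho)^{1/q}.$$

Also $\|\hat e_N\|/\|\hat e_0\|\to\rho^N$. Choosing $\rho=1-(6\eta/c)^q$ gives the inequalities in (a) strictly.

For (b), choose $\rho=1-1/(2N)$, so that $\rho^N\ge1/2$. Then

$$\frac{\|\hat e_N\|}{4\|V\|^2/\kappa}\to\frac{\kappa\rho^N}{4\|V\|}\ge\frac{\kappa}{8\sqrt2}N^{-1/q}>\frac1{15}N^{-1/q}.$$

**Step 5: The full cube.** Fix a sufficiently large $L$, and extend $\hat V$ to $\{0,1\}^n$ by its formula. Move half of the stationary mass to the all-zero state, and make that state absorbing. There $\hat V=0$ and only the null feature is active, so the null feature receives weight zero. All error norms, scores and norms of non-null features are multiplied by $1/\sqrt2$. The selections and the ratios above are unchanged.

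The features used by the run are now linearly independent on the support of the chain, and every candidate has positive norm. Mix the law of $(s,s')$ with the uniform law on pairs of states, using weight $\epsilon>0$. Keep $\hat V$ and redefine the reward accordingly. The marginals remain equal, and all transition probabilities become positive. The finitely many weights, scores and norms above are continuous at $\epsilon=0$. Hence all strict inequalities persist for small $\epsilon$. ∎
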